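# Certifiable Residual Weightings for Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which matrices can weight the Bellman residual in tabular Q-learning while keeping the joint spectral radius (JSR) of the switching family below one on every Markov decision process (MDP). With at least six states and two actions, every such matrix is a positive diagonal matrix plus a matrix with identical rows. For weightings that preserve constant vectors, we obtain a necessary and sufficient condition, which forces the diagonal part to be uniform. Consequently, the assumptions behind Lee's corrected heavy-ball Q-learning fail on some MDP for every nonuniform sampling distribution. Any certifiable sampled replacement needs $n$ samples per update, where $n$ is the number of state-action pairs.

Near uniform sampling, the algorithm converges even though its certificate fails. A Lyapunov function built from optimal stopping proves convergence of the mean dynamics on every MDP, at every discount factor, when the step-size is small and the sampling probabilities differ by a factor below $1+2/(n+1)$. For large $n$, a factor $1+41/n$ already permits divergence.

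## 1 Introduction

Q-learning [14] updates the state-action pairs that it samples, so its mean dynamics multiply the Bellman residual by the diagonal matrix $D$ of sampling probabilities. Many variants replace $D$ by a nondiagonal matrix $H$. Lee [10] recently introduced the correction
$$H_{d,\delta}=D+(\delta\mathbf 1-d)d^\top ,$$
where $d$ is the sampling distribution. It retains nonuniform weights, can be estimated from two samples, and makes $\mathbf 1$ a common eigenvector of all switching modes. Lee proves that heavy-ball momentum accelerates the corrected recursion, assuming that a projected switching family is stable. Whether the correction preserves the stability of ordinary Q-learning is not examined there.

This paper asks which weightings admit a JSR certificate on every MDP with given state and action sets. We prove that they all have the form $\Lambda+\mathbf 1u^\top$ with $\Lambda$ positive and diagonal (Theorem 4.1). A weighting with $H\mathbf 1=\delta\mathbf 1$ is certifiable exactly when it has this form with $\Lambda$ scalar and $\delta>0$ (Theorem 4.2). The three goals of nonuniform weights, a common eigenvector $\mathbf 1$, and a universal certificate are therefore incompatible. The last two cannot be met for all $d$ with fewer than $n$ samples per update (Theorem 5.1).

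A JSR allows arbitrary policy sequences, whereas Q-learning produces only greedy ones, so we also study the recursion itself. We show that Q-learning tolerates arbitrary relative errors below $2(1-\alpha d_{\max})/(n+1)$ at every discount factor, where $\alpha$ is the step-size. This constant is asymptotically optimal. It follows that the corrected heavy-ball method tolerates a sampling imbalance of order $1/n$, and in general no more (Section 7).

All convergence statements concern deterministic mean dynamics. When $\Lambda$ is not scalar, we give a sufficient range for $u$ but do not determine the exact range.

## 2 Related work

The switched linear system (SLS) description of Q-learning is developed in [11] and extended to linear function approximation in [12]. These papers and [10] derive convergence from a JSR condition on a given MDP. Here the weighting is fixed, and the condition is required on all MDPs.

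Shifts along the constant vector appear in rank-one corrections of value iteration [3] and in relative Q-learning [4]. The sufficiency statements of Section 4 use standard arguments for such shifts. The new statement is the converse, that no other weighting is certifiable. We know of no earlier classification of this kind.

For $H=KD$ with a kernel matrix $K$, Achiam, Knight and Abbeel [1, Theorem 2] give the contraction condition
$$(1+\gamma)\sum_{j\ne i}|K_{ij}|d_j\le(1-\gamma)K_{ii}d_i .$$
The perturbations it admits vanish as $\gamma\to1$, whereas those admitted by Theorem 7.1 do not depend on $\gamma$. For a fixed Markov chain, the scale $1/n$ is familiar from the Dmitriev–Dynkin eigenvalue bound [5]. Antrobius and Zhang [2] show that a rank-one term can destabilize differential temporal-difference learning under nonuniform sampling. Our divergence example uses the same kind of scalar characteristic equation, with an imbalance of only $O(1/n)$.

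Several classical devices enter the proofs. The Lyapunov function uses least excessive majorants from optimal stopping [6], integrated over a cost level in a manner reminiscent of Whittle's retirement construction [15]. We also use the polynomial form of unbiased estimators [8], the usual auxiliary sequence for heavy-ball methods [7], and destabilization by switching between two oscillators [13].

## 3 Preliminaries

### 3.1 Notation

Let $n=|\mathcal S||\mathcal A|$. The state of a state-action pair $i$ is $s(i)$, and its basis vector is $e_i$. Vector inequalities and maxima are entrywise, and $t^+=\max\{t,0\}$. The *quotient* means $\mathbb R^n/\operatorname{span}\{\mathbf 1\}$. We use the norm
$$\|x\|_\circ:=\max\{0,x_1,\dots,x_n\}-\min\{0,x_1,\dots,x_n\}$$
and its induced matrix norm. It satisfies $\|x\|_\infty\le\|x\|_\circ\le2\|x\|_\infty$.

### 3.2 Joint spectral radius

For a finite matrix family $\mathcal H$,
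$$\rho(\mathcal H):=\lim_{k\to\infty}\max_{A_1,\dots,A_k\in\mathcal H}\|A_k\cdots A_1\|^{1/k}.$$
We use two facts from [9, Chapter 1]. First, $\rho(\mathcal H)<1$ if and only if all members are strict contractions in one common norm. Second, the JSR of a block triangular family is the largest JSR of its diagonal blocks.

### 3.3 Discounted Markov decision processes and residual weightings

An MDP has a kernel $P\in\mathbb R^{n\times|\mathcal S|}$, a reward vector $R$, and a discount factor $\gamma\in(0,1)$. The Bellman operator $F(Q)=R+\gamma PV_Q$, where $V_Q(s)=\max_aQ(s,a)$, has the fixed point $Q^\star$. A stochastic policy $\mu$ induces a transition matrix $K_\mu=P\Pi^\mu$ on pairs. This matrix is a convex combination of those of deterministic policies. The distribution $d$ has full support, and $D=\operatorname{diag}(d)$.

We study
$$Q_{k+1}=Q_k+\alpha H\{F(Q_k)-Q_k\}+\beta(Q_k-Q_{k-1}),\qquad \alpha>0,\quad 0\le\beta<1. \tag{3.1}$$
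For $H=H_{d,\delta}$ with $\delta>0$, this is the heavy-ball corrected Q-learning (HBCQL) of [10], where $\beta$ is written $\alpha\eta$. For $\beta=0$, the error follows an SLS with modes in the convex hull of
$$\mathcal H=\{I-\alpha H(I-\gamma K_\pi):\pi\text{ deterministic}\}.$$

**Definition 3.1.** The pair $(H,P)$ is *certified at $\gamma$* if $\rho(\mathcal H)<1$ for some $\alpha>0$. It is *certified near one* if this holds along a sequence $\gamma\uparrow1$. The matrix $H$ is *certifiable* if $(H,P)$ is certified at every $\gamma$ for every $P$. It is *constant-preserving* if $H\mathbf 1=\delta\mathbf 1$ for some $\delta$.

The step-size in this definition may depend on the MDP. A certificate forces the eigenvalues of $H(I-\gamma K_\pi)$ to have positive real parts. Hence $\det H>0$.

## 4 Certifiable residual weightings

**Assumption 4.1.** In Sections 4 and 5, $|\mathcal S|\ge6$ and $|\mathcal A|\ge2$. Lemmas 4.1 and 4.2 do not need this restriction.

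We first remove the step-size from the problem. Define the resolvents
$$J^\gamma_\mu(t):=\bigl(I+tH(I-\gamma K_\mu)\bigr)^{-1},\qquad t>0 .$$

**Lemma 4.1.** If $(H,P)$ is certified at $\gamma$, these resolvents exist, and every finite product of them has spectral radius at most one. If $(H,P)$ is certified near one, the same holds at $\gamma=1$.

*Proof.* Choose a norm in which every $A=I-\alpha H(I-\gamma K_\mu)$ is a contraction. The matrix to be inverted is $(1+t/\alpha)I-(t/\alpha)A$, which does not decrease this norm. Its inverse therefore has norm at most one.

In particular, the matrix to be inverted has no eigenvalue of modulus below one. This property survives the limit $\gamma\uparrow1$. The second claim then follows from continuity of the spectral radius. ∎

At $\gamma=1$, the matrix $L_\mu:=H(I-K_\mu)$ annihilates $\mathbf 1$, so it acts on the quotient. The next lemma constrains the null vectors of two policies.

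**Lemma 4.2.** Let $(H,P)$ be certified near one. For $a=1,2$, suppose that the kernel of $L_{\mu_a}$ on the quotient is one-dimensional and spanned by $f_a$. Let $\ell_a\ne0$ satisfy $\ell_a^\top\mathbf 1=0$ and $\ell_a^\top L_{\mu_a}=0$. Then
$$|\ell_1^\top f_2|\,|\ell_2^\top f_1|\le|\ell_1^\top f_1|\,|\ell_2^\top f_2|. \tag{4.1}$$

*Proof.* On the quotient, the zero eigenvalue of $L_{\mu_a}$ has a single Jordan block, say of size $r_a$. Hence, as $t\to\infty$,
$$t^{1-r_a}J^1_{\mu_a}(t)\to c_af_a\ell_a^\top,\qquad c_a\ne0 .$$
The product of the two limits has spectral radius $|c_1c_2|\,|\ell_1^\top f_2|\,|\ell_2^\top f_1|$.

If $r_1+r_2>2$, Lemma 4.1 makes this number zero, and (4.1) holds. If $r_1=r_2=1$, the number is at most one. Both limits are then projections, so $c_a=1/(\ell_a^\top f_a)$, which gives (4.1). ∎

Write $M=H^{-1}$, let $m_i^\top$ be its rows, and put $\tau=M\mathbf 1$. The following nondegeneracy statement is proved in Appendix A.1.

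**Lemma 4.3.** If $(H,P)$ is certified near one for every $P$, then no entry of $\tau$ is zero.

We now construct MDPs in which one policy decision selects the left null vector and another selects the right null vector. Inequality (4.1) can then be applied in both directions.

**Lemma 4.4.** Suppose that $(H,P)$ is certified near one for every $P$. Take pairs $i,i',j$ and a state $b$ such that $s(i),s(i'),s(j),b$ are distinct. Then the plane spanned by
$$\ell:=m_i-\frac{\tau_i}{\tau_j}m_j,\qquad \ell':=m_{i'}-\frac{\tau_{i'}}{\tau_j}m_j$$
contains a nonzero vector supported on $\mathcal B:=\{i,i',(b,1),(b,2)\}$.

*Proof.* Call the pairs outside $\mathcal B\cup\{j\}$ free. Fix a free pair $l$ and a state $w$ different from $s(i),s(i'),s(j),b,s(l)$. For each free pair $q\ne l$, choose $p_q\in(0,1)$, with $p_{(w,1)}\ne p_{(w,2)}$. For $\eta\in(0,1)$, define the kernel as follows.

| Pair | Next state |
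|---|---|
| $j$ | $s(j)$ |
| $i$ or $i'$ | its own state with probability $1-\eta$, otherwise $b$ |
| $(b,1)$ | $s(i)$ |
| $(b,2)$ | $s(i')$ |
| $l$ | $w$ |
| free $q\ne l$ | $b$ with probability $p_q$, otherwise $s(j)$ |

The policy $\mu_{a,t}$ selects $i,i',j$ in their own states and action $a\in\{1,2\}$ at $b$. At $w$, it selects actions 1 and 2 with probabilities $1-t$ and $t$. Its other choices are irrelevant.

The induced chain has two recurrent classes. One is $\{j\}$. The other carries the invariant measure $\nu_1=e_i+\eta e_{(b,1)}$ if $a=1$, and $\nu_2=e_{i'}+\eta e_{(b,2)}$ if $a=2$.

Let $f_t$ be the vector of absorption probabilities into the second class. It equals one on $\mathcal B$, zero at $j$, $p_q$ at each free $q\ne l$, and $(1-t)p_{(w,1)}+tp_{(w,2)}$ at $l$. Thus $f_t$ does not depend on $a$.

A vector $x$ is null on the quotient exactly when $(I-K_{\mu_{a,t}})x=c\tau$ for some $c$. Row $j$ gives $c=0$, so the quotient kernel is spanned by $f_t$. A left null vector is
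$$\ell_a=M^\top\Bigl(\nu_a-\frac{\nu_a^\top\tau}{\tau_j}e_j\Bigr),$$
which does not depend on $t$.

Apply (4.1) to $\mu_{1,t}$ and $\mu_{2,t'}$, and then exchange $t$ and $t'$. This gives
$$|\ell_1^\top f_{t'}|\,|\ell_2^\top f_t|=|\ell_1^\top f_t|\,|\ell_2^\top f_{t'}|\qquad\text{for all }t,t'\in[0,1].$$
The affine functions $\ell_1^\top f_t$ and $\ell_2^\top f_t$ are therefore linearly dependent. Indeed, on an interval where the first is nonzero, their ratio is continuous and has constant modulus. Since $df_t/dt$ is a nonzero multiple of $e_l$, letting $\eta\to0$ yields
$$(\ell^\top f_t)(\ell'^\top e_l)=(\ell'^\top f_t)(\ell^\top e_l). \tag{4.2}$$

As $t$ and the $p_q$ vary, the vectors $f_t$ span
$$\mathcal X=\{x:\ x_j=0,\ x\text{ is constant on }\mathcal B\}.$$
So (4.2) holds with any $x\in\mathcal X$ in place of $f_t$, for every free $l$. The vectors $e_l$ span a hyperplane of $\mathcal X$. Hence the alternating form $\ell\wedge\ell'$ vanishes on $\mathcal X$.

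A nontrivial combination of $\ell$ and $\ell'$ therefore annihilates $\mathcal X$. It is nonzero because the rows of $M$ are independent. It also annihilates $\mathbf 1$, so it is supported on $\mathcal B$. ∎

Varying $b$ and $j$ gives the main structural result.

**Theorem 4.1.** If $(H,P)$ is certified near one for every $P$, and in particular if $H$ is certifiable, then
$$H=\Lambda+\mathbf 1u^\top \tag{4.3}$$
for a positive diagonal matrix $\Lambda$ and a vector $u$. Conversely, every such matrix with $\|\Lambda^{-1}u\|_1<1$ is certifiable.

*Proof.* Fix $i,i',j$ in distinct states, and apply Lemma 4.4 with three different states $b$. The three resulting vectors lie in one plane, so one of them is a combination of the other two. That vector is supported on $\{i,i'\}$ and has zero sum. Hence
$$e_i-e_{i'}\in\operatorname{span}\{m_i,m_{i'},m_j\}.$$
Equivalently, $(e_i-e_{i'})^\top H$ is supported on $\{i,i',j\}$. A second choice of $j$ shows that $H_{il}=H_{i'l}$ whenever $l\notin\{i,i'\}$.

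Two pairs in the same state can be compared through a third pair, different from $l$, in another state. Thus every column of $H$ is constant off the diagonal. This proves (4.3) for some diagonal $\Lambda$.

From $H\tau=\mathbf 1$ we get $\Lambda\tau=(1-u^\top\tau)\mathbf 1$. The right side is nonzero, since otherwise Lemma 4.3 gives $\Lambda=0$ and $H$ is singular. So no $\Lambda_{ll}$ vanishes. Now send every pair to $s(j)$ and select $j$ there. In the quotient coordinates $x_l-x_j$, the matrix $L_\mu$ is diagonal with entries $\Lambda_{ll}$, $l\ne j$. Lemma 4.1 excludes negative eigenvalues. Since $j$ is arbitrary, $\Lambda$ is positive.

For the converse, put $v=\Lambda^{-1}u$, so that $H=(I+\mathbf 1v^\top)\Lambda$. Conjugation by $I+\mathbf 1v^\top$ turns the modes into
$$I-\alpha\Lambda+\alpha\Lambda\bigl(\gamma K_\pi-(1-\gamma)\mathbf 1v^\top\bigr).$$
If $\alpha\max_i\Lambda_{ii}\le1$, the absolute sum of row $i$ is at most $1-\alpha\Lambda_{ii}(1-\gamma)(1-\|v\|_1)<1$. ∎

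The certifiable matrices thus form a set of dimension $2n$ in a space of dimension $n^2$. For example, linear Q-learning with an invertible feature matrix $\Phi$ has $H=\Phi\Phi^\top D$. It can be certifiable only if all inner products between distinct feature rows are equal.

For the class considered in [10], the classification is complete.

**Theorem 4.2.** Suppose that $H\mathbf 1=\delta\mathbf 1$. Then $H$ is certifiable if and only if
$$H=hI+\mathbf 1u^\top,\qquad h>0,\qquad \delta>0 .$$

*Proof.* A constant-preserving matrix of the form (4.3) has $\Lambda=hI$. Its determinant $h^{n-1}\delta$ must be positive.

Conversely, the modes of such a matrix act on $\mathbf 1$ by the factor $1-\alpha\delta(1-\gamma)$. On the quotient they act as $(1-\alpha h)I+\alpha h\gamma K_\pi$. For $\alpha h\le1$, this contracts the span seminorm by $1-\alpha h(1-\gamma)$. Both factors lie in $(0,1)$ for small $\alpha$. ∎

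Let $\bar{\mathcal A}^{\rm CQL}$ be the family induced on the quotient by $H=H_{d,\delta}$. It does not depend on $\delta$. Assumptions 4.1 and 4.2 of [10] together imply $\rho(\bar{\mathcal A}^{\rm CQL})<1$.

**Corollary 4.1.** For every nonuniform $d$, there are a kernel $P$ and $\gamma_0<1$ such that $\rho(\bar{\mathcal A}^{\rm CQL})\ge1$ for all $\gamma\in(\gamma_0,1)$ and all $\alpha,\delta>0$.

*Proof.* The off-diagonal entries of $H_{d,1}$ are $(1-d_i)d_l$, so (4.3) fails. By Theorem 4.1, some $(H_{d,1},P)$ is not certified at any $\gamma$ close enough to one. If the quotient family had JSR below one at some step-size, convexity would give the same at every smaller step-size. For small $\alpha$, the eigenvalue on $\mathbf 1$ also lies in $(0,1)$. This would certify $(H_{d,1},P)$. ∎

## 5 Sampled corrections

One might try to repair the correction by drawing more auxiliary samples. An *$r$-sample rule* draws independent pairs $i_1,\dots,i_r\sim d$ and their temporal-difference errors $\Delta_1,\dots,\Delta_r$. It then moves in the direction
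$$\sum_{q=1}^r\Delta_q\,\psi_q(i_1,\dots,i_r),$$
where the vector-valued functions $\psi_q$ do not depend on $d$. Its mean weighting is
$$H(d)=\mathbb E\sum_{q=1}^r\psi_q(i_1,\dots,i_r)\,e_{i_q}^\top .$$
The rule in [10] has $r=2$, $\psi_1=e_{i_1}+\delta\mathbf 1-e_{i_2}$ and $\psi_2=0$.

**Theorem 5.1.** For every rule with $r<n$, the set of $d$ for which $H(d)$ is constant-preserving and certifiable has measure zero in the simplex. Some rule with $r=n$ has both properties for every full-support $d$.

*Proof.* The entries of $H(d)$ are homogeneous polynomials of degree $r$, and column $l$ is divisible by $d_l$. For each $l$, choose $l'\ne l$ and put $h_l(d)=H_{ll}(d)-H_{l'l}(d)$. By Theorem 4.2, these polynomials are equal and positive on the set in question. If that set has positive measure, they are all the same nonzero polynomial. This polynomial is divisible by $d_1\cdots d_n$, so $r\ge n$.

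For $r=n$, take $\psi_q=e_{i_q}$ when all sampled pairs are distinct, and $\psi_q=0$ otherwise. Then $H(d)=n!\,d_1\cdots d_n\,I$. ∎

## 6 Q-learning with relative errors

We now turn from the switching family to the greedy recursion. The state and action sets are arbitrary finite sets. Put
$$g(x):=\alpha D\{F(x)-x\},\qquad \lambda:=\alpha d_{\max}<1,\qquad \varepsilon_\star:=\frac{2(1-\lambda)}{n+1}.$$
The map $T(x):=x+g(x)/\lambda$ is order-preserving, and $T(x+t\mathbf 1)\le T(x)+t\mathbf 1$ for $t\ge0$. Hence $T$ is nonexpansive in $\|\cdot\|_\circ$, and $g$ is $2\lambda$-Lipschitz.

**Lemma 6.1.** For $c>0$, the set $\{y:y\ge x,\ g(y)\le c\mathbf 1\}$ has a least element $y_c(x)$, and
$$y_c(x)=\max\{x,\ T(y_c(x))-(c/\lambda)\mathbf 1\}. \tag{6.1}$$

*Proof.* The set contains $Q^\star+t\mathbf 1$ for large $t$. Its second constraint reads $T(y)-(c/\lambda)\mathbf 1\le y$. By monotonicity of $T$, the entrywise infimum $y$ belongs to the set. The vector $\max\{x,T(y)-(c/\lambda)\mathbf 1\}$ is at most $y$ and, by monotonicity again, also belongs to the set. So it equals $y$. ∎

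**Definition 6.1.** For $c>0$, let $W_c(x)=\|y_c(x)-x\|_\infty$. Let $W_{-c}(x)$ be the same quantity for the reflected map $x\mapsto-T(-x)$, evaluated at $-x$. Define
$$\mathcal V(x):=\int_{-\infty}^{\infty}W_c(x)\,dc .$$

For $c>0$, the number $W_c(x)$ measures how far $x$ must be raised to bring all weighted residuals down to $c$. It is monotone in $c$ on each half-line and vanishes for $|c|\ge\|g(x)\|_\infty$. Comparison with a shift of $Q^\star$ gives $W_c(x)\le\|x-Q^\star\|_\circ$. Thus $0\le\mathcal V<\infty$.

Fix $x$ and an error vector $\xi$. Write $g_j=g(x)_j$ and $x'=x+g(x)+\xi$, and append a coordinate $g_0=\xi_0=0$. With $\varphi(t):=t^+/\lambda-t\ge0$, define
$$A(c):=\max_{0\le j\le n}\{\xi_j-\varphi(g_j-c)\},\qquad B(c):=\max_{0\le j\le n}\{-\xi_j-\varphi(c-g_j)\}.$$

**Lemma 6.2.** For $c\ne0$,
$$W_c(x')-W_c(x)\le\begin{cases}A(c)+B(c),&\min_jg_j<c<\max_jg_j,\\ (A(c)+B(c))^+,&\text{otherwise.}\end{cases}$$

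*Proof.* Reflection changes the sign of $c$ and exchanges $A$ and $B$, so assume $c>0$. Put $y=y_c(x)$, $W=W_c(x)$ and $z=T(y)-(c/\lambda)\mathbf 1$. Since $x\le y\le x+W\mathbf 1$ and $z\le y$, the two properties of $T$ give
$$y_j-x_j\ge(g_j-c)^+/\lambda,\qquad z_j-x_j\le W-(c-g_j)^+/\lambda. \tag{6.2}$$

Let $t=c+A(c)$. The index $j=0$ shows that $t\ge0$, so $g(y+t\mathbf 1)\le c\mathbf 1$. The first inequality in (6.2) gives
$$x'_j-y_j\le c+\xi_j-\varphi(g_j-c)\le t .$$
Hence $y_c(x')\le y+t\mathbf 1$. It follows that $z':=T(y_c(x'))-(c/\lambda)\mathbf 1$ satisfies $z'\le z+t\mathbf 1$. The second inequality in (6.2) now gives
$$z'_j-x'_j\le W+A(c)-\xi_j-\varphi(c-g_j)\le W+A(c)+B(c).$$
By (6.1), $W_c(x')\le(W+A(c)+B(c))^+$. This proves the second case.

If $c<g_j$ for some $j$, use that index in both $A$ and $B$. Then
$$A(c)+B(c)\ge-(g_j-c)/\lambda\ge-W,$$
so the positive part can be dropped. ∎

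Integrating over the levels gives a dissipation inequality whose constants do not involve $\gamma$.

**Theorem 6.1.** For every MDP and all $x,\xi\in\mathbb R^n$,
$$\mathcal V(x+g(x)+\xi)\le\mathcal V(x)-\frac{\varepsilon_\star}{2}\|g(x)\|_\circ^2+\frac{1}{2\varepsilon_\star}\|\xi\|_\circ^2. \tag{6.3}$$
Consequently, if $\varepsilon<\varepsilon_\star$, every sequence satisfying
$$Q_{k+1}=Q_k+g(Q_k)+\xi_k,\qquad\|\xi_k\|_\circ\le\varepsilon\|g(Q_k)\|_\circ \tag{6.4}$$
converges to $Q^\star$.

*Proof.* Let $\mathcal J$ be the union of $(\min_jg_j,\max_jg_j)$ and $\{c:A(c)+B(c)>0\}$. It is bounded, and its measure is at least $\|g(x)\|_\circ$. Lemma 6.2 bounds the increase of $\mathcal V$ by $\int_{\mathcal J}(A+B)$.

Partition $\mathcal J$ according to the first maximizing index in $A$, and let $a_0,\dots,a_n$ be the measures of the parts. Define $b_0,\dots,b_n$ in the same way from $B$. The set $\{\varphi\le t\}$ has measure $t/(1-\lambda)$. Hence the integral of $\varphi$ over any set of measure $a$ is at least $(1-\lambda)a^2/2$. Therefore
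$$\int_{\mathcal J}(A+B)\le\sum_{j=0}^n\Bigl[\xi_j(a_j-b_j)-\frac{1-\lambda}{4}(a_j-b_j)^2-\frac{1-\lambda}{4}(a_j+b_j)^2\Bigr].$$

Since $\sum_j(a_j-b_j)=0$, we may subtract a constant from all $\xi_j$ so that $|\xi_j|\le\|\xi\|_\circ/2$. The first two terms in each bracket then total at most $\|\xi\|_\circ^2/(4(1-\lambda))$. By the Cauchy–Schwarz inequality,
$$\sum_j(a_j+b_j)^2\ge\frac{4\|g(x)\|_\circ^2}{n+1}.$$
This proves (6.3).

Summing (6.3) along (6.4) shows that $g(Q_k)\to0$. Since $F$ is a contraction, $Q_k\to Q^\star$. ∎

The constant cannot be increased by more than the factor $(n+1)/(n-2)$.

**Proposition 6.1.** Let $n\ge3$, $\lambda\in(0,1)$ and $\varepsilon>2(1-\lambda)/(n-2)$. Some MDP with $n$ pairs and uniform $d$ has a sequence (6.4) that does not converge to $Q^\star$.

*Proof.* Take a directed cycle with one action and zero rewards, so that $g(x)_i=\lambda(\gamma x_{i+1}-x_i)$. Let $\omega$ be the $n$-periodic triangular wave with slopes $\pm1$ and range $[-n/4,n/4]$. Let $\Omega$ be a periodic primitive, and set $Q_k(i)=\Omega(i+\lambda k)$.

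At $\gamma=1$, with $t=i+\lambda k$,
$$g(Q_k)_i=\lambda\int_0^1\omega(t+v)\,dv,\qquad \xi_k(i)=\lambda\int_0^1[\omega(t+\lambda v)-\omega(t+v)]\,dv .$$
Thus $\|\xi_k\|_\circ\le\lambda(1-\lambda)$. One integration interval contains a peak of $\omega$ and one contains a trough, so $\|g(Q_k)\|_\circ\ge\lambda(n/2-1)$.

For $\gamma<1$, both vectors change by $O(1-\gamma)$, uniformly in $k$. Hence, for $\gamma$ close to one, (6.4) holds and the residual stays away from zero. ∎

## 7 Heavy-ball corrected Q-learning

We treat both the correction and the momentum as errors in (6.3). In this section, $\lambda:=\alpha d_{\max}/(1-\beta)$.

**Theorem 7.1.** Let $H=(I+E)D$, and suppose that
$$\|E\|_\circ+\frac{8\beta\lambda}{1-\beta}<\frac{2(1-\lambda)}{n+1}. \tag{7.1}$$
Then (3.1) converges to $Q^\star$ on every MDP, from every initial condition.

*Proof.* Condition (7.1) implies $\lambda<1$ and $\|E\|_\circ<1$. Use Section 6 with the step-size $\alpha/(1-\beta)$. Set $v_k=Q_k-Q_{k-1}$ and $z_k=Q_k+\beta v_k/(1-\beta)$. Then
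$$v_{k+1}=\beta v_k+(1-\beta)(I+E)g(Q_k),\qquad z_{k+1}=z_k+g(z_k)+\xi_k,$$
where $\xi_k=(I+E)g(Q_k)-g(z_k)$.

For a sequence $x$, write $[x]=(\sum_{k=0}^N\|x_k\|_\circ^2)^{1/2}$, and let $C$ denote constants independent of $N$. The first recursion gives $[v]\le2[g(Q)]+C$. With $\theta=4\beta\lambda/(1-\beta)$, the Lipschitz bound on $g$ gives
$$[g(Q)-g(z)]\le\theta[g(Q)]+C .$$
Summing (6.3) along $z_k$ gives $\varepsilon_\star[g(z)]\le[\xi]+C$. Therefore
$$\varepsilon_\star(1-\theta)[g(Q)]\le(\|E\|_\circ+\theta)[g(Q)]+C .$$
Since $\varepsilon_\star\le1$ and $\|E\|_\circ+2\theta<\varepsilon_\star$, the quantity $[g(Q)]$ is bounded in $N$. Hence $Q_k\to Q^\star$. ∎

Thus every weighting in an open neighborhood of $D$ gives convergence on all MDPs, although almost none of them is certifiable. For the correction matrix, the common eigenvector removes any need for $\delta$ to be close to $1/n$.

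**Corollary 7.1.** HBCQL converges to $Q^\star$ on every MDP if
$$n(d_{\max}-d_{\min})+\frac{8\beta\lambda}{1-\beta}<\frac{2(1-\lambda)}{n+1},\qquad \alpha\delta(1-\gamma)<2(1+\beta).$$
In particular, suppose that $d_{\max}/d_{\min}<1+2/(n+1)$. Then, for each $\delta>0$ and $\beta\in[0,1)$, one step-size works for all kernels, rewards and discount factors.

*Proof.* For $\delta=1/n$, we have $E=(\mathbf 1/n-d)\mathbf 1^\top$ and $\|E\|_\circ\le n(d_{\max}-d_{\min})$. Theorem 7.1 shows that the corresponding trajectory $Q'_k$ converges.

For general $\delta$ and the same initial condition, induction gives $Q_k=Q'_k+c_k\mathbf 1$, where
$$c_{k+1}=\bigl(1+\beta-\alpha\delta(1-\gamma)\bigr)c_k-\beta c_{k-1}+\alpha(\delta-1/n)\,d^\top\{F(Q'_k)-Q'_k\}.$$
The second hypothesis puts both characteristic roots inside the unit disk. The forcing term tends to zero, so $c_k\to0$. The last claim follows from $nd_{\min}\le1$. ∎

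The order $1/n$ is optimal.

**Theorem 7.2.** For every sufficiently large $n$, there are a single-action MDP with $n$ states and a distribution with $d_{\max}/d_{\min}\le1+41/n$ on which HBCQL has an exponentially growing trajectory for all $\alpha,\delta>0$ and $\beta\in[0,1)$.

*Proof.* Lemma A.1 provides $P$ and $d$ such that $H_{d,\delta}(P-I)$ has an eigenvalue with positive real part on the quotient. The quotient map does not depend on $\delta$. By continuity, $H_{d,\delta}(\gamma P-I)$ has such an eigenvalue $\sigma$ for some $\gamma<1$.

The augmented linear recursion then has the roots of $z^2-(1+\beta+\alpha\sigma)z+\beta$ as eigenvalues. A root of largest modulus is nonzero and satisfies $|z|\ge\sqrt\beta$. If $|z|\le1$, then
$$|1+\beta+\alpha\sigma|=|z+\beta/z|\le1+\beta,$$
which contradicts $\operatorname{Re}\sigma>0$. ∎

## 8 Numerical illustration

The gap between certification and convergence can be checked by hand with four states and two actions. Take the following deterministic next states.

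| State | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Action 1 | 1 | 2 | 3 | 1 |
| Action 2 | 2 | 1 | 4 | 3 |

Let $d(1,1)=6/41$, and give every other pair probability $5/41$. If $\bar x$ denotes the arithmetic mean of $x$, then
$$(H_{d,\delta}^{-1}x)_i=(x_i-\bar x)/d_i+\bar x/\delta .$$

The policy $\pi_1=(1,2,1,2)$ has absorbing pairs $(1,1)$ and $(3,1)$. The policy $\pi_2=(2,1,1,1)$ has absorbing pairs $(2,1)$ and $(3,1)$. Let $f_1,f_2$ be the corresponding probabilities of never reaching $(3,1)$. Their means are $5/8$ and $6/8$.

With $\ell_1=m_{(1,1)}-m_{(3,1)}$ and $\ell_2=m_{(2,1)}-m_{(3,1)}$, we obtain
$$\ell_1^\top f_a=\frac{41(5+\bar f_a)}{30},\qquad \ell_2^\top f_a=\frac{41}{5},\qquad \frac{(\ell_1^\top f_2)(\ell_2^\top f_1)}{(\ell_1^\top f_1)(\ell_2^\top f_2)}=\frac{46}{45}.$$
This violates (4.1). Hence, for $\gamma$ close to one, no step-size gives a JSR below one. Yet Corollary 7.1, with $\beta=0$, proves convergence for all rewards whenever $\alpha<5/6$ and $\alpha\delta(1-\gamma)<2$.

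## 9 Conclusion

A residual weighting with a JSR certificate on every MDP must be diagonal up to a shift along the constant vector. Preserving constant vectors then forces uniform weights, which a sampled rule cannot produce for all distributions from fewer than $n$ samples. The greedy recursion is stable for a larger class of weightings, and corrected heavy-ball Q-learning tolerates a sampling imbalance of order $1/n$ at every discount factor. Two questions remain open: the exact range of $u$ in (4.3) when $\Lambda$ is not scalar, and the dependence of the convergence threshold on $|\mathcal S|$ and $|\mathcal A|$ separately.

## A Auxiliary results

### A.1 Proof of Lemma 4.3

Suppose that $\tau$ has a zero entry. Since $\tau\ne0$, there are pairs $i,j$ in different states with $\tau_i\ne0=\tau_j$. The row $m_j$ is nonzero and has zero sum, so $M_{jl}\ne0$ for some $l\ne j$. Choose $l\ne i$ if possible. Take a state $w$ different from $s(i),s(j),s(l)$, and label two of its actions so that
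$$\Gamma:=\tau_{(w,2)}-\tau_{(w,1)}+\tau_i\ne0 .$$

Send every pair to $s(j)$, with two exceptions. The pair $(w,2)$ goes to $s(i)$. The pair $l$ goes to $w$ with a small probability $p$, and to $s(j)$ otherwise. Let $\mu_t$ select $i$ and $j$ in their own states, and actions 1 and 2 at $w$ with probabilities $1-t$ and $t$.

The only recurrent class is $\{j\}$. Hence there is a unique $h_t$ with $h_t(j)=0$ and $(I-K_{\mu_t})h_t=\tau$. Put $a(t)=-m_j^\top h_t$. If $l\ne i$, only coordinate $l$ of $h_t$ depends on $t$. If $l=i$, then $m_j$ is supported on $\{i,j\}$. In both cases,
$$a(1)-a(0)=-pM_{jl}\Gamma+O(p^2).$$
Fix $p$ small enough that this is nonzero. The continuous function $a(t)$ then takes two distinct nonzero values $a_1,a_2$.

Let $\gamma=1-\epsilon^2$ run through certified discount factors tending to one. Use the coordinates $x=c\mathbf 1/\epsilon+z$ with $z_j=0$. The equation $x=J^\gamma_{\mu_t}(\theta/\epsilon)x^0$ becomes
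$$(c-c^0)\tau+\epsilon M(z-z^0)+\theta\epsilon c\mathbf 1+\theta(I-\gamma K_{\mu_t})z=0 .$$
Divide row $j$ by $\epsilon$ and let $\epsilon\to0$. The limiting equations are
$$m_j^\top(z-z^0)=-\theta c,\qquad z=-(c-c^0)h_t/\theta .$$
When $a=a(t)\ne0$, they are uniquely solvable for small $\theta>0$, so the resolvents converge in these coordinates. Under the surjection $(c,z)\mapsto(c,m_j^\top z)$, the limit induces the map
$$(I-\theta N_a)^{-1},\qquad N_a=\begin{bmatrix}0&1/a\\-1&0\end{bmatrix}.$$

By Lemma 4.1, all products of these maps have spectral radius at most one. Taking powers and letting $\theta\to0$ gives the same bound for products of the matrices $\exp(vN_{a_1})$ and $\exp(v'N_{a_2})$ with $v,v'\ge0$.

If $a<0$, then $N_a$ has a positive eigenvalue. Hence $a_1,a_2>0$. For $a>0$, we have $\exp(\pi\sqrt a\,N_a/2)=\sqrt a\,N_a$. The product of these matrices for $a_1$ and $a_2$ is
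$$-\operatorname{diag}\bigl(\sqrt{a_2/a_1},\sqrt{a_1/a_2}\bigr).$$
Its spectral radius exceeds one, a contradiction. ∎

### A.2 An unstable cycle

**Lemma A.1.** For all sufficiently large $n$, there are a stochastic matrix $P$ and a distribution $d$ with $d_{\max}/d_{\min}\le1+41/n$ such that $H_{d,\delta}(P-I)$ has an eigenvalue with positive real part on the quotient.

*Proof.* Let $m=\lfloor n/4\rfloor$ and $b=1-10/m$. Form a directed cycle from a block of $m$ states of weight $w_j=1$, followed by a block of $m$ states of weight $w_j=b$. The other $n-2m$ states have weight one and lead to the first state of the second block. The weights sum to $n-10$, so put $d=w/(n-10)$. For large $n$, the ratio $1/b$ is at most $1+41/n$.

Suppose that
$$\sigma x+\operatorname{diag}(w)(I-P)x=w,\qquad \mathbf 1^\top x=0. \tag{A.1}$$
Then $d^\top(I-P)x=1$, and
$$H_{d,\delta}(P-I)x=\frac{\sigma}{n-10}\,x-\delta\mathbf 1 .$$
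The vector $x$ is nonzero and has zero sum, so it is nonzero in the quotient. It remains to solve (A.1) with $\operatorname{Re}\sigma>0$.

Put $v=\sigma x-w$, and let $j^+$ be the successor of $j$. The first equation in (A.1) reads
$$(1+\sigma/w_j)v_j=v_{j^+}+w_{j^+}-w_j .$$
Set $X=(1+\sigma)^{-m}$ and $Y=(1+\sigma/b)^{-m}$. At distance $r\in\{1,\dots,m\}$ from the next block, the solution in the first and second blocks is, respectively,
$$\frac{(b-1)(1-Y)}{(1-XY)(1+\sigma)^{r}},\qquad \frac{(1-b)(1-X)}{(1-XY)(1+\sigma/b)^{r}}.$$
The extra states take the first value with $r=1$. Summing the geometric series gives
$$(1-XY)\,\sigma\mathbf 1^\top x=(n-10)(1-XY)+\frac{(n-2m)(b-1)(1-Y)}{1+\sigma}-\frac{(1-b)^2(1-X)(1-Y)}{\sigma}.$$

Substitute $\sigma=\mathrm i\pi/m+\zeta/m^2$. Locally uniformly in $\zeta$, we have $X,Y\to-1$ and
$$m(1-XY)\to2\zeta+\pi^2+10\pi\mathrm i .$$
The right side of the preceding identity therefore converges to $4(2\zeta+\pi^2+10\pi\mathrm i)-40$. This limit vanishes at $\zeta_0=(10-\pi^2)/2-5\pi\mathrm i$.

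By Hurwitz's theorem, the right side has zeros tending to $\zeta_0$. At these zeros $m(1-XY)\to10$, so the formulas above are valid and $\mathbf 1^\top x=0$. Since $\operatorname{Re}\zeta_0>0$, we have $\operatorname{Re}\sigma>0$ for large $n$. ∎

## References

1. J. Achiam, E. Knight and P. Abbeel. Towards characterizing divergence in deep Q-learning. arXiv:1903.08894, 2019.
2. D. Antrobius and S. Zhang. On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874, 2026.
3. D. P. Bertsekas. Generic rank-one corrections for value iteration in Markovian decision problems. *Operations Research Letters* 17, 1995.
4. A. M. Devraj and S. P. Meyn. Q-learning with uniformly bounded variance: Large discounting is not a barrier to fast learning. arXiv:2002.10301, 2020.
5. N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 10, 1946.
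6. E. B. Dynkin. The optimum choice of the instant for stopping a Markov process. *Soviet Mathematics Doklady* 4, 1963.
7. E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.
8. P. R. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics* 17, 1946.
9. R. Jungers. *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.
10. D. Lee. Heavy-ball Q-learning with residual weighting correction. arXiv:2606.27112, 2026.
11. D. Lee. Switching theory for Q-learning. arXiv:2604.19569, 2026.
12. D. Lee and H.-D. Lim. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021, 2026.
13. D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.
14. C. J. C. H. Watkins and P. Dayan. Q-learning. *Machine Learning* 8, 1992.
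15. P. Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B* 42, 1980.
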